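# Understanding the Scaling Gap of Masked Diffusion: Sharp Kernel Learning Curves under Locality Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion models (MDMs) train more slowly than autoregressive models (ARMs), and experiments by Hong et al. trace this to the locality of language. We prove that, for kernel learners, the gap on local data lies in the scaling exponent. We consider sources in which any $k$ consecutive tokens separate the past from the future, whether those tokens are visible or masked. Our regime has a large vocabulary $V$, sequence length $V^{o(1)}$, and a number $n$ of training sequences in a superpolynomial range. An ARM has excess loss at most $V^{k+1}/n$. The minimax excess loss of kernel learners at mask rate $t$ is $n^{-(\kappa_k(t)+o(1))/\log V}$, where $\kappa_k$ is explicit and has a unique minimizer $t_k^*$. For trigram sources of this type, $\kappa_2(t)=-\log(t(1-t))$, so the remaining error forms a bell around $1/2$. No masking scheme independent of the text improves the exponent. A single fixed random order has the same exponent as all orders above a sharp threshold in sequence length. For table learners, replacing uniform times by a continuous density $\pi$ is equivalent, up to a negligible error, to multiplying $n$ by $\pi(t_k^*)$. Assuming $\mathsf{NC}^1\not\subseteq\mathsf{TC}^0$, we also prove a weaker separation for constant-depth networks with arbitrary weights, as $k$ grows.

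## 1 Introduction

MDMs generate text by filling in masked positions in any order. This flexibility is expensive: matching the validation loss of an ARM has been reported to take about 16 times the compute [2].

Hong et al. [1] studied the cause experimentally. They found that a model trained on one fixed random order ends up no better than a model trained on all orders, and that both trail left-to-right training. They also found that nearly empty and nearly full contexts waste training effort. Concentrating the mask rate near $1/2$ made training up to 3.86 times faster. As an explanation, they declared a mask inefficient if it has $k$ consecutive masked or $k$ consecutive visible positions, and proved that bell-shaped time sampling makes such masks rarer. Their theory does not connect these masks to a learning curve. We therefore ask:

> *What does any-order prediction cost on local data, and how much of that cost can time sampling remove?*

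We first **determine the learning curve of kernel learners on local sources** (Theorem 3.2). This class includes count models and networks of any depth in the neural tangent regime [11]. The result is a worst-case one and holds in the large-vocabulary regime (R) of Sec. 2. For $k=2$, reaching excess loss $\varepsilon$ per token takes

$$
\text{at most } V^3/\varepsilon \text{ sequences for an ARM},\qquad V^{(1+o(1))\log_4(1/\varepsilon)} \text{ sequences for an MDM}.
$$

The exponent is set by the masks that Hong et al. did not discard. A long stretch with no run of length $k$ can carry information from end to end, although the source is local. From this law we derive the bell shape of the remaining error, and the exact condition under which one random order is as hard as all orders.

We then **compute what time sampling gains** (Theorem 4.1). For learners that treat each context separately, a time density matters only through its value at one point. Finally, we give a **conditional separation beyond kernels** (Theorem 5.1).

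Earlier work gives hard any-order subproblems under computational hypotheses [3], and sample bounds that do not separate MDMs from ARMs [4]. To our knowledge, ours is the first separation of their learning curves with matching exponents. Appendix A discusses related work.

## 2 Background

### 2.1 Preliminaries

**Notation.** A source is a stationary process $(X^j)_{j\in\mathbb Z}$ with tokens in $[V]$. A sequence is its restriction to $[L]$. Logarithms are natural unless a base is shown.

**Definition 2.1.** Let $k\ge2$. A source is *$k$-local* if, for every interval $W$ of $k$ positions, the tokens left of $W$ and the tokens right of $W$ are (i) independent given $X^W$, and (ii) independent unconditionally.

Thus the source is both Markov of order $k$ and $k$-dependent. This is a strong form of locality.

**Objectives.** A *problem* $(S,i)$ asks for the token at $i\notin S$ given $X^S$. The excess loss of a predictor $\hat p$ on it is

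$$
\delta(S,i)=\mathbb E\,\mathrm{KL}\big(P(X^i\in\cdot\mid X^S)\,\big\|\,\hat p(\cdot\mid X^S,S,i)\big).
$$

For an order $\sigma$, let $S_\sigma(i)$ be the set of positions generated before $i$. Let $S_t(i)$ contain each $j\ne i$ independently with probability $1-t$. Put

$$
\Delta_\sigma=\frac1L\sum_i\delta(S_\sigma(i),i),\qquad \Delta(t)=\frac1L\sum_i\mathbb E\,\delta(S_t(i),i).
$$

The predictor may also see $\sigma$ or $t$. The four frameworks compared in [1] have the following losses, after subtracting the entropy and dividing by $L$:

- the ARM has $\Delta_{\rm ARM}=\Delta_{\rm id}$;
- the fixed-order $\sigma$-ARM has $\Delta_\sigma$;
- the any-order ARM has $\Delta_{\rm AoARM}=\mathbb E_\sigma\Delta_\sigma$;
- the MDM has $\Delta_{\rm MDM}=\int_0^1\Delta(t)\,dt$.

A uniform order can be generated by sorting i.i.d. uniform priorities. Hence $S_\sigma(i)$ has the law of $S_t(i)$ with $t$ uniform.

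### 2.2 Kernel Learners

Let $\omega$ denote a model input together with a candidate token.

**Definition 2.2.** A *kernel learner* fixes functions $F_0(\omega)$ and $K(\omega,\omega')$ independently of the source and the data. It draws $n$ training sequences and poses at most $L$ problems on each, chosen independently of the text. It predicts the softmax of logits

$$
F\in F_0+\operatorname{span}\{K(\cdot,\omega'):\ \omega'\text{ is a training input with any candidate token}\}.
$$

The coefficients are unrestricted. The definition therefore covers gradient training of any model whose logits are linear in its weights, with any number of features, time distribution and loss weighting.

Some restriction on the learner is necessary. One could fit an ARM and then compute all its conditionals by exact inference. By the chain rule, every order would then have the same excess loss. Our subject is the cost of learning the conditionals directly.

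We write $\mathcal R_{\rm ARM}$, $\mathcal R_\sigma$, $\mathcal R_{\rm AoARM}$, $\mathcal R_{\rm MDM}$ and $\mathcal R(t)$ for the minimax risks. Each is the infimum over kernel learners, trained in that framework, of the supremum over $k$-local sources of the expected excess loss. The learner for $\mathcal R_\sigma$ may depend on $\sigma$.

**Regime.** In Secs. 3 and 4, $k$ is fixed, $n=V^m$, and $V\to\infty$ with

$$
\frac{m}{\log\log V}\to\infty,\qquad \frac Lm\to\infty,\qquad \frac{\log L}{\log V}\to0.\tag{R}
$$

One example is $m=\lceil\log V\rceil$ and $L=m^2$.

## 3 Why Local Sources Are Slow to Learn in Any Order

### 3.1 How Far a Masked Context Reaches

Starting next to the target, scan left until $k$ consecutive positions are all visible or all masked, or until the sequence ends. Do the same to the right. The scanned positions form the *screen* $I$. Let $M=|S\cap I|$.

**Lemma 3.1.** For every $k$-local source, $P(X^i\in\cdot\mid X^S)=P(X^i\in\cdot\mid X^{S\cap I})$.

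Left-to-right prediction always has $M\le k$. Under a random mask, $M$ can be large, and the whole screen can matter. For example, take i.i.d. fair bits $z_j$ and let $X^j=(z_j,\ z_{j-1}\oplus z_{j+1})$. This source is 2-local. Along an alternating mask, each visible token passes a hidden bit two steps forward. Predicting at the far end requires a parity of the whole stretch.

### 3.2 The Scaling Law

Let $Q(u)=u+u^2+\dots+u^{k-1}$. For $t\in(0,1)$, define $\kappa_k(t)$ by

$$
Q(t)\,Q\big((1-t)e^{\kappa_k(t)}\big)=1,\qquad \kappa_k^*=\min_t\kappa_k(t).\tag{1}
$$

**Theorem 3.2.** Under (R), the following hold.

(a) $\mathcal R_{\rm ARM}\le V^{k+1}/n=n^{-1+o(1)}$.

(b) For each $t\in(0,1)$, $\ \mathcal R(t)=n^{-(\kappa_k(t)+o(1))/\log V}$.

(c) Each of $\mathcal R_{\rm MDM}$, $\mathcal R_{\rm AoARM}$ and $\mathbb E_\sigma\mathcal R_\sigma$ equals $n^{-(\kappa_k^*+o(1))/\log V}$.

A count model attains all the upper bounds. For the MDM, it does so with any fixed time distribution that has mass in $(0,1)$.

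The proof is in Appendices B.1–B.4. The hard sources in the lower bound differ only by a renaming of tokens. If a learner treats token names symmetrically, the bound therefore holds on each of them.

> **Finding 1.** For kernel learners on worst-case local sources, leaving the left-to-right order lowers the scaling exponent from at least $1$ to $\kappa_k^*/\log V$. No masking scheme independent of the text restores it.

### 3.3 Why the Middle-Context Region Is Learned Last

**Proposition 3.3.** The function $\kappa_k$ is positive and tends to infinity at $0$ and $1$. It has exactly one critical point $t_k^*$, and $\kappa_k''(t_k^*)>0$. Moreover $t_k^*\le1/2$, $t_k^*\to1/2$ as $k\to\infty$, and $\kappa_k^*\le2^{3-k}$. For $k=2$ we have $\kappa_2(t)=-\log(t(1-t))$, so $t_2^*=1/2$ and $\kappa_2^*=\log4$.

See Appendix B.5 for the proof. By Theorem 3.2,

$$
\mathcal R(t)/\mathcal R_{\rm MDM}=\exp\{-m(\kappa_k(t)-\kappa_k^*+o(1))\}.
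$$

To second order around $t_k^*$, this is the exponent of a Gaussian with variance $1/(m\kappa_k''(t_k^*))$, which is $1/(8m)$ for $k=2$. Numerically, $(t_3^*,\kappa_3^*)\approx(0.48,0.415)$ and $(t_4^*,\kappa_4^*)\approx(0.48,0.164)$.

> **Finding 2.** The minimax risk falls faster on both sides of one middle mask rate. The bell of remaining error narrows as training proceeds.

### 3.4 When One Random Order Is as Hard as All Orders

**Theorem 3.4.** Assume (R), fix $\eta\in(0,1)$, and draw $\sigma$ uniformly. Each statement holds with probability tending to one.

(a) If $\log L\ge(1+\eta)\kappa_k^*m$, then $\mathcal R_\sigma=n^{-(\kappa_k^*+o(1))/\log V}$.

(b) If $\log L\le(1-\eta)\kappa_k^*m$, then $\mathcal R_\sigma\le n^{-\eta/2+o(1)}$.

See Appendix B.4 for the proof. On the exponential scale, the threshold is $L\,\mathcal R_{\rm MDM}\approx1$.

> **Finding 3.** Fixing a random order does not improve the exponent while the any-order risk is well above one nat per sequence. Well below that level, it does.

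## 4 What Bell-Shaped Time Sampling Gains

Since time sampling cannot change the exponent, its effect needs a finer comparison. A *cell* consists of a target position, the mask pattern on its screen, and the visible tokens on that screen. A *table learner* predicts in each cell by an arbitrary, possibly randomized, rule applied to the training targets and times observed in that cell. Count models with any loss weighting are examples. In this section, *budget $n$* means a Poisson number of sequences with mean $n$.

**Theorem 4.1.** Assume (R). Let $\pi$ and $\rho$ be continuous densities on $[0,1]$ that are positive at $t_k^*$. Put $\gamma=\pi(t_k^*)/\rho(t_k^*)$ and fix $\varepsilon>0$. There is $c>0$ such that the following holds for large $V$. For every table learner $\mathcal A$ with times from $\rho$ and budget $n$, there is a table learner $\mathcal A'$ with times from $\pi$ and budget $(1+\varepsilon)n/\gamma$ such that, on every $k$-local source,

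$$
\mathbb E\,\Delta_{\rm MDM}(\mathcal A')\le\mathbb E\,\Delta_{\rm MDM}(\mathcal A)+n^{-(\kappa_k^*+c)/\log V}.
$$

See Appendix B.6 for the proof. The last term is $o(\mathcal R_{\rm MDM})$, and exchanging $\pi$ and $\rho$ gives the converse. Up to this error, sampling from $\pi$ is therefore equivalent to uniform sampling with $\pi(t_k^*)\pm\varepsilon$ times the budget. Reweighting the loss only selects another table learner for the same sampling law. This is consistent with the lack of any gain from reweighting in [1].

For the Gaussian of [1], with mean $0.5$ and standard deviation $0.1$, the factor is $3.99$ for $k=2$ and about $3.9$ for $k=3,4$. The speedups measured there were $3.86$, $2.32$ and $1.78$. Those experiments use transformers on real text, so the theorem does not apply to them directly.

## 5 Beyond Kernel Learners

Networks that learn features are not covered by Theorem 3.2. The same mechanism still limits their depth. Here a circuit predicts by outputting $V$ nonnegative integer weights, which are then normalized. Circuit classes are nonuniform.

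**Theorem 5.1.** For each $k\ge2$ there is a $k$-local source with $V=60^{2k}$ such that, for $L=2^k$:

(a) Constant-depth circuits of size $\mathrm{poly}(V)$ achieve $\Delta_{\rm ARM}=0$.

(b) Unless $\mathsf{NC}^1\subseteq\mathsf{TC}^0$, no family of constant-depth threshold circuits of size $\mathrm{poly}(V)$ achieves $\Delta_{\rm MDM}\le1/V$ for all large $k$. The same holds for $\mathbb E_\sigma\Delta_\sigma$, even with a separate circuit for each $\sigma$.

See Appendix B.7 for the proof. Such circuits simulate constant-depth log-precision transformers [15], whatever their weights.

## 6 Conclusion

On local sources, the difficult problems are those whose masks avoid runs of length $k$ for a long distance. Their probability determines the minimax exponent of kernel learners, the hardest noise level, and the threshold at which one random order behaves like all orders. For table learners, it also determines the gain from time sampling. Appendix C lists the limitations.

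## A Related Work

**Training inefficiency of masked diffusion.** The comparison of four frameworks, the role of runs of length $k$, and the generating function built from $Q$ come from Hong et al. [1]. Kim et al. [3] give any-order subproblems that are hard under computational hypotheses. Yang et al. [7] prove a representational gap between orders for a restricted predictor. Huang and Mirzasoleiman [6] optimize the mask rate for a single parity.

**Locality.** Sheriff [4] proves that the sample exponent under conditional mixing has order $\tau\log V$, where $\tau$ is the correlation length. The factor $\log V$ in our law has the same origin. The lower bound there is for a left-to-right problem, so it does not separate orders. That paper also obtains polynomial rates on Markov sources with a model that performs inference, in line with Sec. 2.2. Huang, Li and Montanari [5] characterize when finite windows suffice for a class of sparse graphical models. Asadi [8] shows that an Ising cycle loses its Markov property at intermediate levels of bit-flip noise.

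**Tools.** Finitely dependent Markov chains were studied in [18]. Our relay sources resemble the Benaloh–Rudich secret-sharing scheme for graph connectivity (see [19]). Dimension bounds for kernels through parities are standard [9, 10], and we prove the cross-entropy version that we need. Theorem 5.1 uses Barrington's theorem [14], as [17] does, and Kilian's randomization [16].

## B Proofs

We drop the subscript $k$, and use $n^{-s/\log V}=e^{-sm}$ throughout.

### B.1 Proof of Lemma 3.1 and the Upper Bounds

**Screening.** Suppose the left scan stops at a run $W$ of length $k$. The target lies right of $W$. If $W$ is visible, Definition 2.1(i) lets us drop all tokens left of $W$ from the conditioning. If $W$ is masked, (ii) does the same. Repeating this on the right proves Lemma 3.1. ∎

**The tail of $M$.** The ends of the sequence can only decrease $M$, so consider an i.i.d. mask on $\mathbb Z$. Give weight $t$ to a masked position and $y=(1-t)e^s$ to a visible one.

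A completed scan has a prefix with no $k$-run, followed by $k$ equal symbols. The prefix is empty or ends in the other symbol. Summing over alternating runs, and using the independence of the two scans, gives

$$
\mathbb E_t\,e^{sM}=\left(\frac{t^k(1+Q(y))+y^k(1+Q(t))}{1-Q(t)Q(y)}\right)^2\qquad\text{if }Q(t)Q(y)<1.
$$

Set $\kappa(0)=\kappa(1)=\infty$. If $T\subseteq[0,1]$ is compact and $0\le s<\inf_T\kappa$, the denominator is continuous and positive on $T$. Therefore

$$
\sup_{t\in T}\mathbb P_t(M>r)\le C_{s,T}\,e^{-sr}.\tag{2}
$$

**The count model.** In a cell with $N$ training targets, of which $N_a$ equal $a$, predict $\hat p_a=(N_a+1)/(N+V)$. This is a kernel learner: take $F_0=0$ and let $K$ indicate equal cells and equal candidates.

Given $N$, the targets are i.i.d. from the true conditional $p$, by Lemma 3.1. We have $\mathrm{KL}(p\|\hat p)\le\log\sum_ap_a^2/\hat p_a$ and $\mathbb E[1/(N_a+1)\mid N]\le1/((N+1)p_a)$. Jensen's inequality then gives

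$$
\mathbb E[\mathrm{KL}\mid N]\le\log\frac{N+V}{N+1}\le\min\Big\{\log V,\ \frac V{N+1}\Big\}.
$$

Let $w$ be the probability that a training sequence poses a problem at $i$ with the given screen pattern. The cell with tokens $x$ has $\mathbb EN=nwP(x)$. For binomial or Poisson $N$, $\mathbb E[1/(N+1)]\le1/\mathbb EN$. Averaging over the at most $V^M$ values of $x$ yields

$$
\mathbb E\,\delta(S,i)\le\min\{\log V,\ V^{M+1}/(nw)\}.\tag{3}
$$

For a fixed order, $w=1$. Since $M\le k$ for the identity order, Theorem 3.2(a) follows.

A screen has at most $k(M+2)$ positions. A time distribution with mass in $(0,1)$ has mass in some $[u,1-u]$ with $u>0$. Hence $w\ge C^{-(M+1)}$ for a constant $C$, and the same holds for the AoARM. For fixed $\eta\in(0,1)$, (3) therefore gives

$$
\mathbb E\,\delta(S,i)\le n^{-\eta+o(1)}+(\log V)\,\mathbf 1\{M>(1-\eta)m\}.\tag{4}
$$

Under (R), $\log V=e^{o(m)}$, and $n^{-\eta}$ is eventually smaller than $e^{-C'm}$ for every constant $C'$. Apply (2) with $T=\{t\}$ or $T=[0,1]$. Letting $\eta\downarrow0$ and $s\uparrow\inf_T\kappa$ gives the upper bounds in (b) and (c). ∎

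### B.2 Relay Sources

Let $G$ be a finite group and $W_j=\{j-k+1,\dots,j\}$. Take a multigraph whose vertices form finite layers indexed by $\mathbb Z$. An edge *of layer $j$* joins a vertex of layer $j-1$ to a vertex of layer $j$.

- Each vertex $v$ of layer $j$ has $k$ *shares*, one stored at each position of $W_j$. All shares are independent and uniform on $G$. Let $z_v$ be the ordered product of the shares of $v$.
- Each edge $uv$ of layer $j$ stores $z_u^{-1}z_v$ at one designated position of $W_j$.

The *payload* $b^j$ is the list of elements stored at position $j$.

**Lemma B.1.** The payload process satisfies (i) and (ii) of Definition 2.1.

*Proof.* Payloads left of $W_j$ are functions of shares in layers $\le j-1$. Payloads right of $W_j$ are functions of shares in layers $\ge j$. This proves (ii).

Let $U_-$ collect the stored elements of layers $\le j$, and let $U_+$ collect those of layers $>j$. They are independent given $Z=(z_v:v\text{ in layer }j)$. The payloads on $W_j$ consist of a function of $U_-$ that determines $Z$, together with a function of $U_+$. So $U_-$ and $U_+$ are independent given these payloads. The payloads left of $W_j$ are functions of $U_-$, and those right of it are functions of $U_+$. This proves (i). ∎

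Until B.7, take $G=\mathbb F_2$. The payloads on $[L]$ are then uniform on a linear code $\mathcal C$.

**Definition B.2.** A problem $(S,i)$ is *$d$-hard* if there are distinct $\ell_1,\dots,\ell_d\in S$ and a payload value $\mathbf e$ such that:

1. for each $r$, some $c_r\in\mathcal C$ vanishes on $S\setminus\{\ell_r\}$ and equals $\mathbf e$ at $i$;
2. no codeword vanishes on $S$ and equals $\mathbf e$ at $i$.

The next lemma builds one source on which hard problems are, on the exponential scale, almost as frequent as (2) allows. The main point is to make every visible token in a long stretch indispensable, for many mask patterns at once.

**Lemma B.3.** Fix $t_0\in(0,1)$ and $\varepsilon>0$. There are a stationary relay source with $\nu$-bit payloads, constants $c,C>0$, and a neighborhood $T$ of $t_0$, all independent of $d$ and $L$, with the following property. For every $d\ge1$ and $Cd<i\le L-Cd$, some event determined by the mask within distance $Cd$ of $i$ makes $(S,i)$ $d$-hard. At every mask rate $t\in T$, this event has probability at least $c\,e^{-(\kappa(t_0)+\varepsilon)d}$.

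*Proof.* **Patterns.** Consider mask words made of $s$ visible and $s$ masked runs in alternation, starting with a visible run, with all runs shorter than $k$. Weight each masked position by $t_0$ and each visible position by $(1-t_0)e^{\kappa(t_0)}$. By (1), the total weight of these words is $1$.

Group the words by their length $B$ and their number $h\ge s$ of visible positions. There are at most $(ks)^2$ groups, so some group $\mathcal P$ has weight at least $(ks)^{-2}$. For $s$ large enough, $B\ge k$ and

$$
|\mathcal P|\,(1-t)^h\,t^{B-h}>e^{-(\kappa(t_0)+\varepsilon)h}\tag{5}
$$

at $t=t_0$. By continuity, (5) holds on a neighborhood $T$ bounded away from $0$ and $1$.

**Graph.** Each layer divisible by $B$ has one vertex, called a hub. Join consecutive hubs by internally disjoint paths, one for each $p\in\mathcal P$.

For $1\le j\le B$, store the edge of path $p$ in layer $rB+j$ at position $rB+j'$, where $j'$ is the last position $\le j$ that is visible in $p$. This position lies in $W_{rB+j}$, because $p$ starts with a visible position and its masked runs are shorter than $k$.

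Take independent copies of all $B$ shifts of this construction, and order the bits of each payload in a shift-equivariant way. The resulting source is stationary.

**Event.** Let $J=\lceil d/h\rceil+1$. Choose coordinates so that $i=JB+k$, and use the copy with a hub in layer $0$. Require that:

- $W_0$ is visible;
- for $1\le r\le J$, the block $\{(r-1)B+1,\dots,rB\}$ carries some pattern $p_r\in\mathcal P$;
- the $k-1$ positions before $i$ are visible, and the $k$ positions after $i$ are masked.

The probability is $(1-t)^{2k-1}t^k$ times the $J$-th power of the left side of (5). This gives the stated bound.

Let $\mathbf e$ have ones on the shares of this copy's layer-$i$ vertices, and zeros elsewhere.

**Condition 2.** Suppose a codeword vanishes on $S$ and equals $\mathbf e$ at $i$. The hub in layer $0$ has $z=0$, since all its shares are visible. In block $r$, every edge of path $p_r$ is stored at a visible position. Hence the hub in layer $JB$ also has $z=0$.

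The edges of layers $JB+1,\dots,i$ are stored at visible positions or at $i$, so they vanish as well. Thus $z_v=0$ for $v$ in layer $i$. But the shares of $v$ are $0,\dots,0,1$, a contradiction.

**Condition 1.** Let $\ell$ be a visible position in a block $r\ge2$. There are $(J-1)h\ge d$ such positions. Cut each path of block $r$ at one edge, as follows.

- Cut path $p_r$ at its edge of layer $\ell$, which is stored at $\ell$.
- Any other $p\in\mathcal P$ has as many visible positions as $p_r$. So some position $j$ of the block is visible in $p$ and masked in $p_r$. Cut path $p$ at its edge of layer $j$, which is stored at the masked position $j$.

Let $U$ be the set of vertices right of the cuts, up to and including layer $i+k-1$. For each $v\in U$, set exactly one of its shares to $1$, and set all other shares in all copies to $0$. If $v$ lies in layer $j<i$, choose a masked position of $W_j$. One exists because position $B$ is masked and there is no visible $k$-run between $B$ and $i$. If $j\ge i$, choose position $j$.

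The nonzero edges are now the cut edges and the edges of layer $i+k$. The latter are stored in $W_{i+k}$, which is masked. So the resulting codeword vanishes on $S\setminus\{\ell\}$ and equals $\mathbf e$ at $i$. ∎

### B.3 Hard Problems Defeat Kernel Learners

We use two published facts.

- **Reweighting** [12, Lemma 1]. Let $H\subseteq\mathbb R^N$ be a subspace of dimension at most $D$, and let $u>0$. There is a diagonal matrix $\Lambda$ with entries in $[0,1]$, at most $D/u$ of them different from $1$, such that the orthogonal projector onto $\Lambda H$ has all diagonal entries at most $u$.
- **Hypercontractivity** [13, Theorem 9.21]. A polynomial $g$ of degree at most $d$ in uniform signs satisfies $\|g\|_p\le(p-1)^{d/2}\|g\|_2$ for $p\ge2$.

**Lemma B.4.** Let $A_1,\dots,A_d$ be disjoint finite sets, $\mathcal Y=\prod_rA_r$, and $N=|\mathcal Y|$. For independent fair bits $\xi$ indexed by $\bigcup_rA_r$, put $\chi(y)=(-1)^{\sum_r\xi_{y_r}}$. Let $H\subseteq\mathbb R^{\mathcal Y}$ be a fixed subspace of dimension at most $D$, where $D\ge1$ and $32D(\log_22N)^d\le N$. Then

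$$
\mathbb E_\xi\inf_{\phi\in H}\frac1N\sum_y\log\big(1+e^{-\chi(y)\phi(y)}\big)\ge\frac18.
$$

*Proof.* Reweight with $u=2D/N$. Let $\Pi$ be the projector onto $\Lambda H$, and let $g=\Pi\chi$. The $\chi(y)$ are orthonormal monomials of degree $d$, so $\mathbb E\,g(y)^2=\Pi_{yy}\le u$.

With $p=\log_22N$, hypercontractivity gives $\|g(y)\|_p\le1/4$. Hence $\mathbb P(|g(y)|>1/2)\le1/(2N)$, and $\|g\|_\infty\le1/2$ with probability at least $1/2$.

On this event put $\theta_y=\Lambda_{yy}(1-\chi(y)g(y))/2\in[0,1]$. At least half of the $\theta_y$ lie in $[1/4,3/4]$. For every $\phi\in H$,

$$
\sum_y\theta_y\chi(y)\phi(y)=\tfrac12\langle\chi-g,\Lambda\phi\rangle=0.
$$

Now sum the inequality $\log(1+e^{-x})\ge H_b(\theta)-\theta x$, where $H_b$ is the binary entropy. The average loss is at least $H_b(1/4)/2>1/4$ on the event, which proves the lemma. ∎

Given a stationary relay source with $\nu$-bit payloads, let $q=\lfloor V/2^\nu\rfloor$. For $f:[q]\to\mathbb F_2^\nu$, define the source $P_f$ by

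$$
X^j=\big(y^j,\ b^j+f(y^j)\big),
$$

where the *labels* $y^j$ are i.i.d. uniform on $[q]$ and independent of the payloads. By Lemma B.1, each $P_f$ is $k$-local.

**Lemma B.5.** Let $(S,i)$ be $d$-hard, let $\alpha=\lfloor q/(4Ld)\rfloor$, and suppose

$$
256\,nLV\le\big(\alpha/(d\log_2V)\big)^d.\tag{6}
$$

For uniformly random $f$, every kernel learner trained on $P_f$ has $\mathbb E\,\delta(S,i)\ge1/32$. This holds for each fixed value of the side information $t$ or $\sigma$.

*Proof.* Both the training inputs and the test input depend on $f$, so Lemma B.4 does not apply directly. We first restrict the randomness of $f$ to a small set of labels.

**Reduction to two candidates.** Write $a+\mathbf e$ for token $a$ with $\mathbf e$ added to its payload. By condition 2, the support of the true conditional $p$ is disjoint from its translate by $\mathbf e$. Hence $\sum_{a\in\operatorname{supp}p}(\hat p_a+\hat p_{a+\mathbf e})\le1$, and Gibbs' inequality gives

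$$
\mathrm{KL}(p\|\hat p)\ge\mathbb E_{a\sim p}\log(1+\hat p_{a+\mathbf e}/\hat p_a).\tag{7}
$$

The integrand is nonnegative, so we may restrict it to events.

**Coupling.** By (6), $q\ge4Ld\ge4d^2$. So the test labels $y_1,\dots,y_d$ at $\ell_1,\dots,\ell_d$ are distinct with probability at least $1/2$. Conditionally on this event, the experiment can be generated as follows.

1. Draw uniformly random disjoint sets $A_1,\dots,A_d\subseteq[q]$ of size $\alpha$, with union $A$. Draw $y_r$ uniformly from $A_r$.
2. Draw a uniform function $f_0$ and fair bits $(\xi_y)_{y\in A}$. Set $f(y)=f_0(y)+\xi_y\,c_r^{\ell_r}$ for $y\in A_r$, and $f=f_0$ elsewhere.
3. Draw $b_0$ uniformly from $\mathcal C$. Let the test payload be $b_0+\sum_r\xi_{y_r}c_r$.

The remaining test labels, and the training labels, payloads and masks, are drawn independently as usual. Then $f$ is uniform, and the test payload is uniform on $\mathcal C$ and independent of $f$ and the labels, as required.

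**A fixed subspace.** Condition on everything except $\xi$ and $y=(y_1,\dots,y_d)$. Suppose training sequence $j$ has $s_j$ positions with labels in $A$. As $\xi$ varies, this sequence takes at most $2^{s_j}$ values. So the learned logits lie in a space that does not depend on $\xi$ or $y$ and has dimension at most $1+LV\sum_j2^{s_j}$.

Since $|A|/q\le1/(4L)$, we have $\mathbb E\,2^{s_j}\le e^{1/4}$. By Markov's inequality, the dimension is at most $D=8nLV$ with probability at least $3/4$. The remaining test labels all avoid $A$ with probability at least $3/4$. Both events hold with probability at least $1/2$.

**The parity.** On these events, the two terms containing $\xi_{y_r}$ cancel at $\ell_r$, and $c_r$ vanishes on the rest of $S$. So the visible test input depends on $y$ but not on $\xi$. The target is $a_0+(\sum_r\xi_{y_r})\mathbf e$ for a fixed token $a_0$.

Let $\phi(y)$ be the logit of $a_0$ minus the logit of $a_0+\mathbf e$. The integrand of (7) equals $\log(1+e^{-\chi(y)\phi(y)})$, and $\phi$ lies in a fixed space of dimension at most $D$. Here $N=\alpha^d$ and $\log_22N\le d\log_2V$, so (6) lets us apply Lemma B.4. The expected excess loss is at least $\frac12\cdot\frac12\cdot\frac18$. ∎

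### B.4 Proof of the Lower Bounds and of Theorem 3.4

Fix $t_0$ and $\varepsilon$, take the source of Lemma B.3, and put $d=\lceil(1+\varepsilon)m\rceil$. Under (R), $d=o(L)$ and $\alpha/(d\log_2V)=V^{1-o(1)}$. Since $nLV\le V^{m+2}$ eventually, (6) holds for large $V$.

Lemma B.3 applies to all but $o(L)$ targets. A supremum over sources is at least the average over $f$. Lemma B.5 therefore shows that every kernel learner satisfies

$$
\mathbb E_f\,\mathbb E\,\Delta(t)\ge c'e^{-(\kappa(t_0)+\varepsilon)d}\qquad(t\in T).
$$

Taking $t=t_0$ and $\varepsilon\downarrow0$ proves Theorem 3.2(b). Taking $t_0=t^*$ and integrating over $T$ proves (c) for the MDM.

Keep $t_0=t^*$. For an order $\sigma$, let $Z_\sigma$ count the targets $i$ for which $(S_\sigma(i),i)$ is $d$-hard. Lemma B.5 gives $\mathbb E_f\mathbb E\,\Delta_\sigma\ge Z_\sigma/(32L)$, whether or not the learner depends on $\sigma$. Under a uniform order, the event of Lemma B.3 has probability at least $p_0=c''e^{-(\kappa^*+\varepsilon)d}$. Averaging over $\sigma$ proves the rest of (c). ∎

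**Theorem 3.4(a).** Generate $\sigma$ from i.i.d. priorities. The events of Lemma B.3 at targets more than $2Cd$ apart are independent. So $Z_\sigma$ dominates a binomial variable with mean $\Omega(Lp_0/d)$. For small $\varepsilon$, this mean tends to infinity. Chebyshev's inequality then gives $\mathcal R_\sigma=\Omega(p_0/d)$ with probability tending to one. Let $\varepsilon\downarrow0$. The matching upper bound follows from Theorem 3.2(c) and Markov's inequality.

**Theorem 3.4(b).** By (2), the probability that some target has $M>(1-\eta/2)m$ is at most $CLe^{-s(1-\eta/2)m}$ for each $s\in(0,\kappa^*)$. This tends to zero when $s$ is close to $\kappa^*$. On the complementary event, (3) with $w=1$ gives $\mathcal R_\sigma\le Vn^{-\eta/2}$. ∎

### B.5 Proof of Proposition 3.3

Let $y=(1-t)e^{\kappa(t)}$, so that $Q(t)Q(y)=1$. We have

$$
Q(t)Q(1-t)=(1-t^{k-1})\big(1-(1-t)^{k-1}\big)<1,\tag{8}
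$$

so $\kappa>0$. As $t\to0$, $y\to\infty$. As $t\to1$, $y$ has a positive limit. Thus $\kappa\to\infty$ at both ends.

For $u>0$, let $Y$ take values in $\{1,\dots,k-1\}$ with $\mathbb P(Y=j)\propto u^j$. Put

$$
\mu(u)=\mathbb EY=\frac{d\log Q}{d\log u},\qquad v(u)=\frac{\operatorname{Var}Y}{\mu(u)}=\frac{d\log\mu}{d\log u}.
$$

Given $Y>r$, the variable $Y-r$ has the law of $Y$ given $Y\le k-1-r$. Hence $\mathbb P(Y>r+s)\le\mathbb P(Y>r)\,\mathbb P(Y>s)$. Summing over $r,s\ge0$ gives $\mathbb E[Y(Y+1)]/2\le\mu^2$, which means $v\le\mu-1$.

Differentiating (1) gives

$$
\kappa'(t)=\frac{1-e^{-\psi(t)}}{1-t},\qquad \psi(t)=\log\frac{t\,\mu(y)}{(1-t)\,\mu(t)}.
$$

At a critical point, $t\mu(y)=(1-t)\mu(t)$ and $d\log y/d\log t=-t/(1-t)$. Therefore

$$
t(1-t)\psi'(t)=1-t\,v(y)-(1-t)\,v(t)\ge2-2(1-t)\mu(t)>0.
$$

The last step holds because a truncated geometric law has mean below $1/(1-t)$. So every critical point is a nondegenerate minimum, and there is exactly one.

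At $t=1/2$ we have $y>1/2$. Since $\mu$ is nondecreasing, $\psi(1/2)\ge0$, and so $t^*\le1/2$.

Let $\lambda(t)$ be minus the logarithm of the product in (8). It equals $\log Q(y)-\log Q(1-t)$. Since $1\le\mu\le k-1$, we have $\lambda/(k-1)\le\kappa\le\lambda$. Consequently

$$
\frac{(1-t^*)^{k-1}}{k-1}\le\kappa^*\le\lambda(1/2)\le2^{3-k}.
$$

Together with $t^*\le1/2$, this forces $t^*\to1/2$. The formulas for $k=2$ follow from $Q(u)=u$. ∎

### B.6 Proof of Theorem 4.1

Consider a screen pattern with $\ell$ positions, of which $r$ are masked. With density $\pi$ and budget $n'$, a cell with this pattern and tokens $x$ receives a Poisson number of targets with mean $n'P(x)w_\pi$, where

$$
w_\pi=\int_0^1t^{r+1}(1-t)^{\ell-r}\pi(t)\,dt.
$$

The targets are i.i.d. from the true conditional and independent of their times. The law of the times in a cell does not depend on the source.

We have $w_\pi/w_\rho=\mathbb E\pi(\tau)/\mathbb E\rho(\tau)$ with $\tau\sim\mathrm{Beta}(r+2,\ell-r+1)$. This variable has mean $r/\ell+O(1/\ell)$ and variance $O(1/\ell)$. By continuity, there are $\theta>0$ and $\ell_0$ such that $w_\pi/w_\rho\ge\gamma/(1+\varepsilon)$ whenever $\ell\ge\ell_0$ and $|r/\ell-t^*|\le2\theta$. Call such patterns *central*.

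In a cell with a central pattern, $\mathcal A'$ keeps each example with probability $\gamma w_\rho/((1+\varepsilon)w_\pi)$. It redraws the times from their conditional law under $\rho$ and applies $\mathcal A$. Its prediction then has exactly the law of the prediction of $\mathcal A$.

In all other cells, $\mathcal A'$ uses the count model. By (4), the patterns with $M\le(1-\eta)m$ contribute at most $n^{-\eta+o(1)}$.

It remains to bound the noncentral patterns with $M>(1-\eta)m$. For large $V$ they have $\ell\ge\ell_0$, and hence $|r/\ell-t^*|>2\theta$. Given such a pattern, the uniform test time has law $\mathrm{Beta}(r+1,\ell-r+1)$. For large $V$, it therefore satisfies $|t-t^*|\ge\theta$ with probability at least $1/2$. The total test probability of these patterns is thus at most

$$
2\int_{|t-t^*|\ge\theta}\mathbb P_t\big(M>(1-\eta)m\big)\,dt\le Ce^{-s(1-\eta)m}.
$$

By (2) and Proposition 3.3, we may take $s>\kappa^*$, independently of $\eta$. Choose $\eta$ so that $s(1-\eta)>\kappa^*$. Each such problem costs at most $\log V=e^{o(m)}$, so the theorem holds with any $c<s(1-\eta)-\kappa^*$. ∎

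### B.7 Proof of Theorem 5.1

Use a relay source over the alternating group $G=A_5$. Each layer has one vertex and $k$ parallel edges, one stored at each position of $W_j$. Write $u_j=z_{j-1}^{-1}z_j$. A token holds $k$ shares and $k$ increments, so $V=60^{2k}$. The source is stationary, and it is $k$-local by Lemma B.1.

**(a)** The first token is uniform. For $j>1$, the increments $u_j,\dots,u_{j+k-2}$ are copied from token $j-1$. If $j>k$, the last share of layer $j$ is determined by $z_j=z_{j-1}u_j$ and the earlier shares of layers $j-1$ and $j$. All other entries are fresh and uniform. This rule reads $O(k)$ group elements, so it is a lookup table of size $\mathrm{poly}(V)$.

**(b)** Let $r=2^{k-4}$ with $k$ large. For a target $i$, consider the following event:

- $W_{i-r}$ and the positions $i-k+1,\dots,i-1$ are visible;
- the positions $i-r+1$, $i-k$ and $i+1,\dots,i+k$ are masked;
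- the positions strictly between $i-r+1$ and $i-k$ contain no run of $k-1$ equal mask symbols.

For $|t-1/2|\le1/(4k)$, the last condition fails with probability at most $2r\cdot2^{1-k}\sqrt e<1/2$. Each of the $3k+1$ other requirements has probability at least $1/4$. At least half of the targets are far enough from the ends. So the event has weight $\Omega(64^{-k}/k)$ in both $\Delta_{\rm MDM}$ and $\mathbb E_\sigma\Delta_\sigma$. If either loss is at most $1/V=3600^{-k}$, then one of the circuits has $\delta(S,i)=o(1)$ on some problem in the event. Fix this circuit and this problem.

Each layer $j$ with $i-r<j<i+k$ has a masked share, so $z_j$ is independent of its visible shares. The increments $u_{i-r+1},\dots,u_i$ are all visible, and $u_{i+k}$ is not. It follows that the word $(u_{i-r+1},\dots,u_i)$ is uniform on $G^r$ and independent of all other visible entries.

Those other entries include all shares of layer $i-r$ and the first $k-1$ shares of layer $i$. Given them, the last share of layer $i$ is in bijection with the product $u_{i-r+1}\cdots u_i$. By data processing and Markov's inequality, the predictor puts more than half of its weight on the correct value of this share with probability $1-o(1)$.

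Fix the other entries by averaging. Weights can be summed and compared in $\mathsf{TC}^0$. We obtain a constant-depth threshold circuit of size $\mathrm{poly}(V)=\mathrm{poly}(r)$ that computes the product of a $1-o(1)$ fraction of the words in $G^r$.

For an arbitrary word $(a_1,\dots,a_r)$, take $g_0=1$ and independent uniform $g_1,\dots,g_r$. The word $(g_{j-1}^{-1}a_jg_j)_j$ is uniform and has product $a_1\cdots a_rg_r$. By a Chernoff bound and a union bound, a majority vote over $O(r)$ suitably fixed choices of $g$ is correct on every word. The word problem of $A_5$ is $\mathsf{NC}^1$-complete under $\mathsf{AC}^0$ reductions [14]. Hence $\mathsf{NC}^1\subseteq\mathsf{TC}^0$. ∎

## C Limitations

The scaling law is worst-case and asymptotic. The finite condition (6) gives nothing at the vocabulary sizes and sequence lengths used in [1].

The sharp exponent is proved for kernel learners with masks independent of the text, and the exact speedup is proved for table learners. Trained transformers show comparable ARM and MDM slopes on real text [2], so Theorem 3.2 should not be read as a prediction of those slopes. For networks that learn features, we have only Theorem 5.1, which is conditional and requires $k$ to grow.

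Natural language is not exactly $k$-local. Our lower bounds extend to every larger class of sources, including all Markov sources of order $k$. Our any-order upper bounds use both parts of Definition 2.1.
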